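# Backtracking-Invariant Temporal Logic Is a Logic of Sub-Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layered planner first chooses a sequence of cells that satisfies a temporal logic formula, and then steers the system through those cells. The planner of Rodrigues da Silva, Kurtz and Lin lets the system wait in a cell and also move back and forth along the sequence. The properties unaffected by waiting are described by the Peled–Wilke theorem. We prove the corresponding theorem for backtracking. On any finite undirected cell graph, backtracking never changes the truth value of an LTL formula if and only if the formula is equivalent to a Boolean combination of statements "some prefix satisfies α" and "some tail satisfies α". Here α belongs to the modal logic of reflexive sub-intervals, with atoms that say which cells are visited. On finite words, this modal logic defines exactly the star-free languages that are invariant under walks. For cell graphs given explicitly or by affine predicates, invariance is decidable in polynomial space. Formulas of the resulting logic have deterministic automata with singly exponentially many states.

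## I. Introduction

Many symbolic controllers divide a task between two layers. The discrete layer selects a sequence of cells that satisfies a formula of Linear Temporal Logic (LTL). The continuous layer then looks for a trajectory through the tunnel formed by these cells. The formula is checked only on the discrete plan, so one must know that the freedom left to the continuous layer does not affect it.

The usual freedom is to stay in a cell for several steps. Peled and Wilke [2] showed that an LTL property is unaffected by such stuttering exactly when it can be written without the next operator.

Rodrigues da Silva, Kurtz and Lin [1] allow more. An underactuated system may have to swing back and forth before it can advance, so their plan structure has a *backward* operator as well as a *repeat* operator. Their specifications are in Temporal Logic over Reals (RTL), which is next-free LTL over affine predicates. Their Proposition 2 asserts that all runs of the plan structure satisfy the same RTL formulas as the plan. This holds for their benchmark formula, but not for all of RTL (Example 1). So which specifications cannot tell a plan from its back-and-forth traversals?

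We show that they are exactly the formulas of a small interval logic, which we call *tunnel logic*. Its only nested operator says that some sub-interval has a given property. The results are the following.

- An LTL formula is invariant under backtracking on a finite undirected cell graph if and only if it is equivalent there to a tunnel formula (Theorems 1 and 2).
- On finite words, the sub-interval part of the logic defines exactly the walk-invariant star-free languages (Theorem 3).
- A tunnel formula of size $m$ has a deterministic automaton with $2^{O(m\log m)}$ states. For graphs given explicitly or by affine predicates, both invariance and the existence of a discrete plan are decidable in polynomial space (Theorem 4).
- On a connected graph, a bounded nesting depth suffices exactly when the graph is a path. Translating from RTL can require exponential size (Propositions 8 and 9).

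We characterize invariance in both directions, which is the equivalence asserted in [1]. Formulas whose truth is merely preserved by backtracking form a larger class, which we do not characterize. Dynamic feasibility of plans is not considered.

Section II discusses earlier work, Section III states the problem, and Section IV outlines the solution. Sections V and VI develop its combinatorial and algebraic parts, and Section VII combines them. Section VIII treats depth and size, and Section IX concludes.

## II. Related Work

Three lines of work meet here: invariance theorems, walks on words, and interval logics.

The closest invariance theorem is that of Peled and Wilke [2], which covers the repeat operator. Kučera and Strejček [3] study the repetition of whole blocks. Gastin, Manuel and Govind [4] give logics for languages closed under reversal of the entire word. Backtracking instead retraces stretches of arbitrary length, anywhere in the word and infinitely often. Our test for invariance follows the method of Peled, Wilke and Wolper [5].

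Aslam and Rivest [6] studied how to recover a labelled path from a walk on it. Pratt-Hartmann [7] proved that every finite word has a unique primitive generator under walks, up to reversal. The underlying identity defines regular $*$-semigroups [8]. These results tell us when two words are equivalent. They do not describe the temporal properties that respect the equivalence.

The modalities for sub-intervals, prefixes and suffixes come from Halpern and Shoham [9]. The reflexive sub-interval logic on finite orders is studied in [10]. Bozzelli, Molinari, Montanari, Peron and Sala [11] prove that finite satisfiability for proper sub-intervals is PSPACE-complete when atoms are evaluated pointwise, as they are here. Proposition 1(a) and the automaton in Theorem 4 adapt their labelling rule and their compressed rows. To our knowledge, this logic has not previously been characterized by invariance under walks.

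Our induction on ideals follows Schützenberger [12]. The use of saturated words to study aperiodic monoids is due to van Gool and Steinberg [13]. The main new step is Proposition 4.

## III. Preliminaries

### A. Plans and Traversals

The abstraction $M_d$ of [1] has one vertex per cell and joins cells that are equal or adjacent. We let $M_d$ be any finite undirected graph with self-loops, vertex set $S$, and a nonempty set of initial vertices. We identify state formulas with subsets of $S$, as is possible when the cells are the sign classes of the predicates. LTL has its standard semantics on $S^\omega$, and RTL is its next-free fragment. A *plan* is an infinite path of $M_d$ from an initial vertex.

A *factor* of a word is a finite contiguous subword. Prefixes are finite, and both factors and prefixes may be the empty word $\varepsilon$. A *tail* is an infinite suffix. The reversal of a finite word $x$ is $\tilde x$. The symbols $a,b,c$ denote letters.

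**Definition 1.** A map $f$ between intervals of integers is a *walk* if $|f(t+1)-f(t)|\le1$ throughout. A *traversal* of $w\in S^\omega$ is a word
$$w\circ f=w_{f(0)}w_{f(1)}\cdots,$$
where $f:\mathbb N\to\mathbb N$ is a walk with $f(0)=0$ and $f(t)\to\infty$.

Traversals model the runs of a plan structure that keep making progress. Since $M_d$ is undirected and has self-loops, $w$ is a plan if and only if $w\circ f$ is. The basic example replaces a factor $x$ by the *hairpin* $x\tilde xx$.

**Definition 2.** A formula is *invariant on $M_d$* if it has the same truth value on each plan and on all traversals of that plan.

**Example 1.** The plan $abc^\omega$ has the traversal $ababc^\omega$, which is a run of the structure built by [1, Algorithm 2]. The RTL formula $\Box(b\to\Box\neg a)$ holds on the plan and fails on the traversal.

### B. Tunnel Logic

**Definition 3.** *Interval formulas* $\alpha$ and *tunnel formulas* $\Phi$ are given by
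$$\alpha::=\mathsf{visit}(\psi)\mid\neg\alpha\mid\alpha\wedge\alpha\mid\langle D\rangle\alpha,$$
$$\Phi::=\langle B\rangle\alpha\mid\langle E\rangle\alpha\mid\neg\Phi\mid\Phi\wedge\Phi,$$
where $\psi$ is a state formula. Interval formulas are evaluated on finite or infinite words, and tunnel formulas on infinite words:

- $\mathsf{visit}(\psi)$ holds if some letter belongs to $\psi$;
- $\langle D\rangle\alpha$ holds if some factor, not necessarily proper, satisfies $\alpha$;
- $\langle B\rangle\alpha$ holds if some prefix satisfies $\alpha$;
- $\langle E\rangle\alpha$ holds if some tail, possibly the whole word, satisfies $\alpha$.

The *depth* of a formula is its nesting depth of $\langle D\rangle$.

**Example 2.** For state formulas $\psi$ and $\chi$, reach–avoid and response properties have depth zero:
$$\psi\,\mathbf U\,\chi\iff\langle B\rangle\big(\mathsf{visit}(\chi)\wedge\neg\mathsf{visit}(\neg\psi\wedge\neg\chi)\big),$$
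$$\Box(\psi\to\Diamond\chi)\iff\neg\langle E\rangle\big(\mathsf{visit}(\psi)\wedge\neg\mathsf{visit}(\chi)\big).$$
This covers the benchmark $(\neg a\,\mathbf U\,b)\wedge(\neg b\,\mathbf U\,c)$ of [1]. The requirement that every passage between $a$ and $c$, in either direction, meets $b$ has depth one:
$$\neg\langle B\rangle\langle D\rangle\big(\mathsf{visit}(a)\wedge\mathsf{visit}(c)\wedge\neg\mathsf{visit}(b)\big).$$

### C. Problem Formulation

**Problem 1.** Find a logic that expresses exactly the LTL properties invariant on $M_d$, and decide whether a given formula is invariant.

## IV. Overview

A walk maps intervals onto intervals, and every finite interval of its range is such an image. This makes tunnel formulas invariant.

The converse is harder. An interval formula cannot distinguish a finite word from its reversal, whereas an automaton for an LTL formula reads from left to right. We must therefore recover direction from information that has none.

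Section V shows how. If adding a letter changes the interval formulas that a word satisfies, then the formulas true before and after determine the letter. They also determine how the word looks when read from that end.

Section VI applies this at the boundedly many positions where a word descends in the ideal order of a finite monoid. Section VII passes from finite to infinite words.

## V. Sub-Interval Types

### A. Types

**Definition 4.** The *$0$-type* $\tau_0(x)$ of a word is its set of letters. Its *$(k+1)$-type* is
$$\tau_{k+1}(x)=\{\tau_k(y): y\text{ is a factor of }x\}.$$

There are finitely many $k$-types. By induction, $\tau_k(x)$ determines the interval formulas of depth at most $k$ that hold on $x$, and each $k$-type is defined by such a formula.

Types are unchanged by reversal and grow under inclusion when a word is extended. An infinite word has the $k$-type of all its sufficiently long prefixes. Also $\tau_k(x)=\bigcup\tau_{k+1}(x)$, so equality and inclusion of types pass to lower levels.

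**Proposition 1.** *Let $v$ be a finite word.*

*(a) The type $\tau_k(avb)$ depends only on the unordered pair $\{\tau_k(av),\tau_k(vb)\}$.*

*(b) If $\tau_k(vb)\subseteq\tau_k(av)$, then $\tau_k(avb)=\tau_k(av)$.*

*(c) If $v_0$ is a prefix of $v$ and $\tau_k(v)\subseteq\tau_k(av_0)$, then $\tau_k(av)=\tau_k(av_0)$.*

*Proof.* Parts (a) and (b) follow by induction on $k$ from
$$\tau_0(avb)=\tau_0(av)\cup\tau_0(vb),$$
$$\tau_{k+1}(avb)=\tau_{k+1}(av)\cup\tau_{k+1}(vb)\cup\{\tau_k(avb)\}.$$
For (c), let $v_1b$ be a prefix of $v$ with $v_1$ extending $v_0$. Then $\tau_k(v_1b)\subseteq\tau_k(v)\subseteq\tau_k(av_1)$. By (b), appending $b$ to $av_1$ leaves its type unchanged. ∎

### B. Limit Words

Passing to a factor costs one level of types. We avoid counting levels by working in an ultrapower.

Fix a nonprincipal ultrafilter on $\mathbb N$, and say "almost all $i$" for a set that belongs to it. A *limit word* is a sequence $(x_i)$ of finite words, where sequences that agree for almost all $i$ are identified. Concatenation, reversal, prefixes and factors are taken componentwise. A map from $S^*$ to a finite set, such as $\tau_k$, extends to limit words by taking the value attained for almost all $i$. In particular, the first and last letters of a nonempty limit word are ordinary letters.

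Finite case distinctions carry over to limit words. For example, a factor of $av$ is a factor of $v$ or a prefix $av_0$. We may also choose a shortest prefix or factor on which a given finite-valued map has prescribed values, by choosing it in each component. We never make such a choice for a condition involving all levels $k$ at once.

For limit words, write $x\preceq y$ if $\tau_k(x)\subseteq\tau_k(y)$ for all $k$. Write $x\equiv y$ if all these types are equal, and $x\prec y$ if $x\preceq y$ and $x\not\equiv y$. In the rest of this section all words are limit words.

**Proposition 2.** *We have $x\preceq y$ if and only if $x$ is equivalent to a factor of $y$.*

*Proof.* Suppose $x\preceq y$. Then $\tau_k(x)\in\tau_{k+1}(y)$ for every $k$. In component $i$, choose a factor of $y_i$ with the same $k$-type as $x_i$ for the largest possible $k\le i$, or any factor if there is none. For each fixed $k$, this factor has the $k$-type of $x_i$ for almost all $i$. The converse is monotonicity of types. ∎

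Write $v\lessdot p$ if $v\prec p$ and $p\equiv av_1$ for some letter $a$ and some $v_1\equiv v$. By reversal, the letter may equally be added on the right.

**Proposition 3.** *Let $v\lessdot p$.*

*(a) If $v\preceq x\preceq p$, then $x\equiv v$ or $x\equiv p$.*

*(b) Suppose also that $v'\lessdot p$ and $v'\not\equiv v$. Then $v$ and $v'$ are incomparable, and every $x\prec p$ satisfies $x\preceq v$ or $x\preceq v'$.*

*(c) In the situation of (b), if $v\lessdot q$ and $v'\lessdot q$, then $q\equiv p$.*

*Proof.* We may assume $p=av$.

For (a), Proposition 2 lets us take $x$ to be a factor of $av$. If it is a factor of $v$, then $x\equiv v$. Otherwise $x=av_0$, and Proposition 1(c) gives $x\equiv p$.

For (b), incomparability follows from (a). Hence $v'$ is equivalent to a factor of $av$ that is not a factor of $v$, and so to a prefix $av_0$. By (a) applied to $v'\lessdot p$, each longer prefix is equivalent to $v'$ or to $p$.

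Choose $k$ with $\tau_k(v')\ne\tau_k(p)$, and take the shortest prefix of $av$ with $k$-type $\tau_k(p)$. It is longer than $av_0$, so it has the form $azc$ with $az\equiv v'$ and $azc\equiv p$. By Proposition 2, every $x\prec p$ satisfies $x\preceq az$ or $x\preceq zc$. For $x=v$ the first alternative is impossible, so $v\preceq zc$. Since $zc$ is a prefix of $v$, we get $zc\equiv v$. This proves (b).

Finally, Proposition 1(a) applied to $azc$ shows that all types of $p$ are determined by those of $v$ and $v'$. This proves (c). ∎

### C. Orientation

**Proposition 4.** *Suppose $u\equiv u'\prec au\equiv a'u'$. Then $a=a'$, and the prefixes of $u$ and of $u'$ represent the same $\equiv$-classes.*

*Proof.* Call a word $p$ *new* if $p\preceq au$ and $p\not\preceq u$. By Proposition 2, a new word is equivalent to a prefix $ax$ of $au$ and to a prefix $a'x'$ of $a'u'$. In particular, any two new words are comparable.

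*Step 1: if $ax\equiv a'x'$ are new prefixes, then $x\equiv x'$.*

Suppose not. Since $x$ and $x'$ are not new, we have $x\lessdot ax$ and $x'\lessdot ax$. By Proposition 3(b), $x$ and $x'$ are incomparable and nothing strictly below $ax$ is new. Thus the claim can fail only at the least new class. In particular, it holds for every pair strictly above $ax$.

Let $y$ be a prefix of $u$ extending $x$. There are two cases.

- If $ay\equiv ax$, then $x\preceq y\preceq ax$ and $y$ is not new. Proposition 3(a) gives $y\equiv x$.
- If $ay\succ ax$, then $ay$ is new, so $ay\equiv a'y'$ for a prefix $y'$ of $u'$ extending $x'$. The claim holds for this pair, so $y\equiv y'\succeq x'$.

Choose $k$ with $\tau_k(x')\not\subseteq\tau_k(x)$. Since $x'\preceq u$, there is a shortest prefix $yc$ of $u$ whose $k$-type includes $\tau_k(x')$. Then $y$ extends $x$. It falls under the first case, while $yc$ falls under the second. Therefore
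$$x\lessdot yc,\qquad ax\lessdot ayc.$$
Symmetrically, $u'$ has a prefix $y'c'$ with $x'\lessdot y'c'$ and $ax\lessdot a'y'c'$.

The words $ayc$ and $a'y'c'$ are new, hence comparable, and hence equivalent by Proposition 3(a). They lie strictly above $ax$, so $yc\equiv y'c'$. Now $x\lessdot yc$ and $x'\lessdot yc$, and Proposition 3(c) gives $ax\equiv yc\preceq u$. This contradicts the newness of $ax$.

*Step 2: the proposition.*

By symmetry it suffices to show that $a=a'$ and that every prefix of $u$ is equivalent to a prefix of $u'$. We use induction on the least $k$ with $\tau_k(u)\ne\tau_k(au)$.

If $k=0$, then $a$ and $a'$ both equal the unique element of $\tau_0(au)\setminus\tau_0(u)$. Every prefix $ax$ is new, and Step 1 applies.

If $k>0$, some prefix $ax$ satisfies $\tau_{k-1}(ax)\notin\tau_k(u)$. It is new, and $\tau_{k-1}(x)\neq\tau_{k-1}(ax)$. Choose a prefix $a'x'\equiv ax$. By Step 1, $x\equiv x'$. The induction hypothesis gives $a=a'$ and matches every prefix of $x$ with a prefix of $x'$. For a prefix $y$ of $u$ extending $x$, the word $ay$ is new, and Step 1 matches $y$ with a prefix of $u'$. ∎

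## VI. From Types to Monoids

### A. Hairpin Morphisms

A finite monoid is *aperiodic* if each element $s$ satisfies $s^n=s^{n+1}$ for large $n$.

**Definition 5.** A *hairpin morphism* is a morphism $h$ from $S^*$ onto a finite aperiodic monoid $N$ such that, for all words $x$ and $y$,
$$h(x\tilde xx)=h(x),\qquad h(x)=h(y)\Rightarrow h(\tilde x)=h(\tilde y).$$

Fix such an $h$. We apply Green's relations to words and limit words through $h$. Thus $x\le_J y$ means $h(x)\in Nh(y)N$, with associated equivalence $\mathcal J$ and strict part $<_J$. Also $x\,\mathcal R\,y$ means $h(x)N=h(y)N$, and $x\,\mathcal L\,y$ means $Nh(x)=Nh(y)$. We use four standard facts about finite aperiodic monoids [14].

- **(G1)** If $xy\,\mathcal J\,x$, then $xy\,\mathcal R\,x$. If $yx\,\mathcal J\,x$, then $yx\,\mathcal L\,x$.
- **(G2)** Left multiplication preserves $\mathcal R$, and right multiplication preserves $\mathcal L$.
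- **(G3)** If $x\,\mathcal R\,y$ and $x\,\mathcal L\,y$, then $h(x)=h(y)$.
- **(G4)** If $x\,\mathcal J\,y$, then $x\,\mathcal L\,g\,\mathcal R\,y$ for some $g$.

Definition 5 also gives $x\tilde x\,\mathcal R\,x$ and $\tilde x\,\mathcal J\,x$, and shows that reversal exchanges $\mathcal R$ and $\mathcal L$.

A *prefix drop* of $u$ is a pair of prefixes $(v,vb)$ with $vb<_Jv$. Its *record* consists of $b$ and the $\mathcal L$-class of $v$. Dually, a *suffix drop* is a pair of suffixes $(v,av)$ with $av<_Jv$, and its record consists of $a$ and the $\mathcal R$-class of $v$. A word has fewer than $|N|$ drops of each kind, so these notions also apply to limit words.

**Proposition 5.** *Let $u,u'$ be finite words or limit words.*

*(a) If their prefix drops have the same sequence of records, then $u\,\mathcal R\,u'$.*

*(b) Let $C,C'$ be intervals in their chains of prefixes, and let $t$ denote either $\tau_k$ or the $\equiv$-class. Suppose that $t(C)=t(C')$, and that members of $C\cup C'$ with equal $t$ are $\mathcal J$-equivalent. Then $C$ and $C'$ contain equally many drops, and corresponding drops satisfy $t(v)=t(v')$ and $t(vb)=t(v'b')$.*

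*The same holds for suffixes, with $\mathcal L$ in (a).*

*Proof.* For (a), let the drops of $u$ be $(v_i,v_ib_i)$ for $1\le i\le r$. If $r=0$, both words are $\mathcal R$-equivalent to $\varepsilon$. Otherwise (G1) gives $v_1\,\mathcal R\,\varepsilon$, $v_{i+1}\,\mathcal R\,v_ib_i$ and $u\,\mathcal R\,v_rb_r$. By (G3), the records determine $h(v_1),h(v_2),\dots$ in turn, and hence the $\mathcal R$-class of $u$.

For (b), the common set of values of $t$ is a chain, which the $\mathcal J$-classes divide into finitely many consecutive blocks. In either word, the $i$-th drop goes from the greatest value of block $i$ to the least value of block $i+1$. ∎

### B. Types Determine the Records

**Proposition 6.** *For every hairpin morphism there is a $k$ such that the following hold for all finite words.*

*(a) If $\tau_k(u)=\tau_k(u')$, then $u\,\mathcal J\,u'$.*

*(b) If moreover $\tau_k(au)=\tau_k(a'u')$ and $au<_Ju$, then $a=a'$ and $u\,\mathcal R\,u'$.*

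By (b) and its reversal, the two $k$-types of a drop determine its record.

*Proof.* Let $\rho(u)$ be the greatest number of steps in a strictly increasing $<_J$-chain starting at $u$. We first prove two statements about limit words.

- $(\mathrm J_n)$ If $u\equiv u'$ and $\rho(u)\le n$, then $u\,\mathcal J\,u'$.
- $(\mathrm R_n)$ If $u\equiv u'\prec au\equiv a'u'$ and $\rho(u)\le n$, then $u\,\mathcal R\,u'$.

Both are vacuous for $n=-1$. Assume them for $n-1$.

Call $w=avb$ *tight* if $w<_Jav$ and $w<_Jvb$. In that case $av<_Jv$, since otherwise (G1) and (G2) would give $avb\,\mathcal L\,vb$. Likewise $vb<_Jv$.

*Step 1: if $w=avb$ is tight, $\rho(v)\le n-1$ and $w\preceq y$, then $y\le_Jw$.*

By $(\mathrm J_{n-1})$, we have $v\lessdot av$ and $v\lessdot vb$. Suppose that $av$ and $vb$ are comparable. Then $av\equiv vb\equiv b\tilde v$ by Proposition 3(a). Proposition 4 gives $a=b$, and $(\mathrm R_{n-1})$ gives $v\,\mathcal R\,\tilde v$. By reversal $\tilde v\,\mathcal L\,v$, so $h(v)=h(\tilde v)$ by (G3). Thus $h(v)^3=h(v)$, and aperiodicity gives $h(v)^2=h(v)$. It follows that $h(w)=h(av\,\tilde va)$, so $w\,\mathcal R\,av$. This contradicts tightness.

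Hence $av$ and $vb$ are incomparable, and both lie strictly below $w$ in $\preceq$. By Proposition 2,
$$x\prec w\quad\Longrightarrow\quad x\preceq av\ \text{ or }\ x\preceq vb.\tag{1}$$

Choose $j$ such that $\tau_j(w)$ differs from both $\tau_j(av)$ and $\tau_j(vb)$. Take a factor of $y$ equivalent to $w$, and inside it a shortest factor $w'$ with $\tau_j(w')=\tau_j(w)$. By (1), $w'\equiv w$. Since $w'$ has incomparable factors, it has at least two letters. Write $w'=a'v'b'$. By minimality, $a'v'\prec w$ and $v'b'\prec w$.

Each of $av,vb$ lies below one of $a'v',v'b'$, and the converse holds by (1). Incomparability then forces the two pairs to represent the same two classes. Reversing $w'$ if necessary, which preserves its $\mathcal J$-class, we may assume
$$av\equiv a'v',\qquad vb\equiv v'b'.$$
Incomparability also gives $v'\lessdot a'v'$ and $v'\lessdot v'b'$. If $v\not\equiv v'$, Proposition 3(c) would give $av\equiv vb$. So $v\equiv v'$.

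Apply Proposition 4 and $(\mathrm R_{n-1})$ to the pair $av,a'v'$ and to the pair $b\tilde v,b'\tilde v'$. We obtain $a=a'$, $b=b'$, $v\,\mathcal R\,v'$ and $v\,\mathcal L\,v'$. By (G3), $h(w')=h(w)$. Therefore $y\le_Jw$.

*Step 2: $(\mathrm J_n)$.*

Take a shortest factor $w$ of $u$ with $w\,\mathcal J\,u$. If it has at most one letter, it is a factor of $u'$. Otherwise it is tight and Step 1 applies with $y=u'$. In both cases $u'\le_Ju$.

Suppose $u\not\le_Ju'$, and take a shortest factor $w$ of $u'$ with $u\not\le_Jw$. It is not a factor of $u$, so it has at least two letters, say $w=avb$. By minimality, $u\le_Jav$ and $u\le_Jvb$, so $w$ is tight. Also $u\le_Jav<_Jv$, so $\rho(v)\le n-1$. Since $w\preceq u$, Step 1 gives $u\le_Jw$, a contradiction.

*Step 3: $(\mathrm R_n)$.*

By Proposition 4, the prefixes of $u$ and $u'$ represent the same $\equiv$-classes. By $(\mathrm J_n)$, each of these classes lies in one $\mathcal J$-class. Proposition 5(b) therefore matches the prefix drops so that
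$$v\equiv v'\prec vb\equiv v'b'.$$
Here $\rho(v)\le n-1$. Applied to the reversals, Proposition 4 and $(\mathrm R_{n-1})$ give $b=b'$ and $v\,\mathcal L\,v'$. The records agree, so $u\,\mathcal R\,u'$ by Proposition 5(a). This completes the induction.

*Step 4: finite words.*

The hypotheses of (a) and (b) become stronger as $k$ grows. So if no $k$ works, one of the two statements fails for every $k$. Form limit words whose $i$-th components are a counterexample for $k=i$.

A failure of (a) gives $u\equiv u'$ in different $\mathcal J$-classes, contrary to $(\mathrm J_{|N|})$. A failure of (b) gives $u\equiv u'$, $au\equiv a'u'$ and $au<_Ju$. Then $u\prec au$ by $(\mathrm J_{|N|})$. Proposition 4 and $(\mathrm R_{|N|})$ give the conclusion of (b) in almost all components, again a contradiction. ∎

## VII. The Characterization

### A. Soundness

**Proposition 7.** *If $f$ is a walk onto the set of positions of a finite or infinite word $x$, then $\tau_k(x\circ f)=\tau_k(x)$ for all $k$.*

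*Proof.* The case $k=0$ is surjectivity. A walk maps finite intervals onto finite intervals. Conversely, given positions $i\le j$, choose times at which $f$ takes the values $i$ and $j$, as close together as possible. The interval between these times is mapped onto $[i,j]$. Induction on $k$ finishes the proof. ∎

**Theorem 1.** *Every tunnel formula is invariant on every $M_d$ and is equivalent to an RTL formula.*

*Proof.* Let $w\circ f$ be a traversal. The walk $f$ maps prefixes onto prefixes, and each prefix $[0,j]$ is obtained by stopping at the first visit to $j$. It maps tails onto tails, and each tail $[j,\infty)$ is obtained by starting at the last visit to $j$. Invariance follows from Proposition 7.

Tunnel formulas are first-order definable, so they are LTL-definable [15]. They are invariant under stuttering, so the next operator can be eliminated [2]. ∎

### B. Completeness

**Theorem 2.** *For an LTL formula $\varphi$ and a graph $M_d$, the following are equivalent.*

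1. *The formula $\varphi$ is invariant on $M_d$.*
2. *For all $u,v\in S^*$ and $x,z\in S^+$, it has the same truth value on both members of each of the pairs*
$$\big(uxvz^\omega,\ ux\tilde xxvz^\omega\big),\qquad\big(u(xv)^\omega,\ u(x\tilde xxv)^\omega\big),\tag{2}$$
*whenever they are plans.*
3. *It is equivalent, on the plans of $M_d$, to a tunnel formula.*

*Proof.* Theorem 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2, and let $W$ be the set of plans satisfying $\varphi$. This set is LTL-definable. It contains both or neither member of every pair in (2).

*Step 1: a hairpin morphism.*

For nonempty words, put $x\approx y$ if $x$ and $y$ can be exchanged in all contexts $u\,\cdot\,vz^\omega$ and $u(\,\cdot\,v)^\omega$ without affecting membership in $W$. This is Arnold's congruence. Since $W$ is LTL-definable, the quotient is finite and aperiodic. Moreover, if $x_i\approx y_i$ for all $i$, then $x_0x_1\cdots\in W$ if and only if $y_0y_1\cdots\in W$ [15], [16].

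Refine $\approx$ by also requiring $\tilde x\approx\tilde y$, and adjoin an identity for $\varepsilon$. The quotient is still finite and aperiodic. By (2), the quotient map $h$ is a hairpin morphism.

Let $\sim$ be the equivalence on $S^\omega$ generated by replacing the nonempty blocks of an infinite factorization with blocks having the same images under $h$. It preserves membership in $W$ and is compatible with adding a finite prefix.

Take $k$ from Proposition 6. Suppose that $w$ and $w'$ have the same set of $k$-types of prefixes and the same set of $k$-types of tails. We will show that $w\sim w'$. This proves 3, because there are finitely many such pairs of sets and each is specified by a tunnel formula.

*Step 2: truncation.*

The types of successive tails decrease. Write $w=yxz$ with $y$ and $x$ finite, where the tail $xz$ has the least of these types. Take $x$ so long that
$$\tau_k(y_1x)=\tau_k(y_1xz)\quad\text{for every suffix }y_1\text{ of }y,$$
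including the empty one. Write $w'=y'x'z'$ in the same way.

The prefixes of $yx$ realize all prefix types of $w$, and likewise for $y'x'$ and $w'$. Propositions 5 and 6 give
$$yx\ \mathcal R\ y'x'.\tag{3}$$
The words $y_1x$ realize exactly the tail types of $w$. By Propositions 5(b) and 6, the suffix drops among these words have the same sequence of records as the suffix drops among the words $y_1'x'$.

Since $\tau_k(x)=\tau_k(x')$, the words $x$ and $x'$ lie in one $\mathcal J$-class $J$. Call an infinite word *recurrent* if each of its tails has all sufficiently long prefixes in $J$. Every tail of $xz$ or $x'z'$ has type $\tau_k(x)$, so both words are recurrent.

*Step 3: aligning the right ends.*

By (G4), choose $g$ with $x\,\mathcal L\,g\,\mathcal R\,x'$, and put $q=x\tilde gx'$. By (G2),
$$q\ \mathcal L\ g\tilde gx'\ \mathcal R\ g\tilde gg.$$
Hence $q\in J$, and (G1) gives $q\,\mathcal R\,x$ and $q\,\mathcal L\,x'$. With (3), this yields $yq\,\mathcal R\,y'x'$.

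Now compare the suffix drops of $yq$ and $y'x'$. Those inside $x'$ are the same. The word $yq$ has none between $x'$ and $q$, since both lie in $J$. Beyond $q$ we have $y_1q\,\mathcal R\,y_1x$, so its remaining records are those of the words $y_1x$. By Step 2, these are the remaining records of $y'x'$. Thus $yq\,\mathcal L\,y'x'$, and (G3) gives $h(yq)=h(y'x')$. Therefore
$$w'\sim yqz'.\tag{4}$$

The word $qz'$ is recurrent. Indeed, for each long prefix $z_1$ of $z'$ we have $qz_1\,\mathcal L\,x'z_1\in J$. So all suffixes between $x'z_1$ and $qz_1$ lie in $J$, and the later tails are tails of $x'z'$.

*Step 4: the infinite parts.*

It remains to compare $xz$ and $qz'$, two recurrent words that begin with $x\in J$. We use the standard argument for linked pairs [14], writing elements of $N$ for words that represent them.

By Ramsey's theorem, a recurrent word beginning with $x$ is $\sim$-equivalent to $se^\omega$, where $e^2=e$ and $se=s$. Here $s$ is the image of a long prefix and $e$ is the image of each subsequent block. Recurrence gives $s,e\in J$. By (G1), $s\,\mathcal R\,h(x)$ and $e=rs$ for some $r\in N$. Then $se^\omega\sim(sr)^\omega$. Since $srs=s$, the element $sr$ is an idempotent $\mathcal R$-equivalent to $h(x)$.

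Thus $xz\sim e_1^\omega$ and $qz'\sim e_2^\omega$ for $\mathcal R$-equivalent idempotents $e_1,e_2$. These satisfy $e_2e_1=e_1$ and $e_1e_2=e_2$, so
$$e_1^\omega\sim(e_2e_1)^\omega=e_2(e_1e_2)^\omega\sim e_2^\omega.$$
Together with (4), this gives $w'\sim yxz=w$. ∎

**Remark 1.** Condition 2 shows that the invariant formulas stay the same if backtracking is confined to the stem and to individual laps of a lasso, as in [1].

The same ingredients characterize the sub-interval logic itself.

**Theorem 3.** *A language $K\subseteq S^*$ is defined by an interval formula if and only if it is star-free and*
$$u\in K\iff u\circ f\in K$$
*for every word $u$ and every walk $f$ from a finite interval onto the positions of $u$.*

*Proof.* The operator $\langle D\rangle$ sends a language $K_0$ to $S^*K_0S^*$, so interval formulas define star-free languages. Invariance is Proposition 7.

Conversely, the syntactic monoid of $K$ is finite and aperiodic [12]. Reversal and hairpin insertion are given by walks, so the syntactic morphism $h$ is a hairpin morphism.

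Suppose $u\,\mathcal R\,v$. Then $h(v\tilde vu)=h(u)$, so $h(v\tilde vu\tilde u)=h(u\tilde u)$. By reversal, $h(u\tilde uv\tilde v)=h(u\tilde u)$. Exchanging $u$ and $v$ now shows that $h(u\tilde u)=h(v\tilde v)$. Since $u\tilde u$ is a walk on $u$ and $v\tilde v$ is a walk on $v$, we get $u\in K\iff v\in K$.

The dual argument applies to $\mathcal L$. By (G4), $K$ is a union of $\mathcal J$-classes. By Proposition 6(a), membership in $K$ depends only on the $k$-type for some $k$. ∎

### C. Complexity

We assume that cells have names of polynomial length, and that being a cell, being initial, adjacency and state formulas can be tested in polynomial space. This holds for explicit graphs. For sign vectors of rational affine predicates on a rational polytope, it holds by linear programming.

**Theorem 4.** *(a) Invariance of an LTL formula on $M_d$ is decidable in polynomial space. For an invariant formula, an equivalent tunnel formula is computable.*

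*(b) A tunnel formula of size $m$ has a deterministic automaton with at most $(2m+4)^m$ states, with a Muller condition on transitions.*

*(c) Whether some plan satisfies a given tunnel formula is decidable in polynomial space.*

*Proof.* (a) By Theorem 2, invariance fails exactly when $\varphi$ separates plans $x_0x_1\cdots$ and $x_0'x_1'\cdots$, where each $x_i$ is nonempty and $x_i'\in\{x_i,x_i\tilde x_ix_i\}$.

Take Büchi automata for the plans satisfying $\varphi$ and for those violating it, with states of polynomial length [17]. For either order of the two automata, form a graph on pairs of states. An edge represents one pair of blocks $(x,x')$ and records which automata visit accepting states.

To check an edge, guess $x$ letter by letter. For $x'=x\tilde xx$, follow one run of the first automaton and three runs of the second, the middle one backwards, and check that their endpoints fit. We then seek a reachable cycle on which both automata visit accepting states. All of this uses nondeterministic polynomial space, which suffices by Savitch's theorem.

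An equivalent tunnel formula can be found by enumeration, since equivalence of $\omega$-regular languages is decidable.

(b) Let the *profile* $\pi(x)$ be the set of subformulas of the form $\mathsf{visit}(\psi)$ or $\langle D\rangle\alpha$ that hold on $x$. It grows when $x$ is extended and determines the truth of all interval subformulas.

Given a set $P$ of such subformulas, process the formulas $\langle D\rangle\alpha$ from smaller to larger. Add each one for which $\alpha$ is true under the current set, and call the result $G(P)$. For finite words,
$$\pi(avb)=G\big(\pi(av)\cup\pi(vb)\big),\qquad G(\pi(x))=\pi(x).\tag{5}$$

After reading $u$, the automaton stores the distinct profiles $P_0\subsetneq\dots\subsetneq P_r$ of the suffixes of $u$, starting with $P_0=\pi(\varepsilon)$. On the letter $b$ it computes
$$Q_0=\pi(b),\qquad Q_j=G(P_j\cup Q_{j-1}).$$
If a suffix $v$ has profile $P_j$, then $vb$ has profile $Q_j$. This follows from (5) by induction on $|v|$, because $\pi(av)=\pi(v)$ implies $\pi(avb)=\pi(vb)$. The next chain is therefore $\pi(\varepsilon),Q_0,\dots,Q_r$ with repetitions removed.

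A chain is determined by the first index, if any, at which each subformula appears. So there are at most $(m+2)^m$ chains. For each $\langle B\rangle\alpha$, one more bit records whether the largest profile has ever satisfied $\alpha$.

Say that a transition *keeps* $P$ if $P=P_j=Q_j$ for some $j$. If a tail has profile $P$, then so do its long prefixes, and all but finitely many transitions keep $P$. Conversely, if all transitions from some time on keep $P$, a suffix with profile $P$ at that time retains it forever. Thus the transitions taken infinitely often determine every $\langle E\rangle\alpha$. They also determine the final values of the bits, and hence acceptance.

(c) In the product with $M_d$, guess a reachable state and a closed path through it. Record which of the at most $m+1$ profiles of that state are kept along the whole closed path. Then evaluate the formula as in (b). ∎

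**Remark 2.** The ultrapower argument gives no explicit bound on the depth of the equivalent tunnel formula. The polynomial-space bound in (a) concerns only the test.

## VIII. Depth and Size

### A. Nesting Depth

Reach–avoid and response formulas are the obvious invariant specifications. They generate all the others only when the cells form a line.

**Proposition 8.** *Let $M_d$ be connected. If it is a path, apart from self-loops, then every invariant LTL formula is equivalent on plans to a Boolean combination of formulas $\psi\,\mathbf U\,\chi$ and $\Box(\psi\to\Diamond\chi)$, with $\psi,\chi$ state formulas. Otherwise, no fixed depth suffices to express all invariant formulas.*

*Proof.* In a path graph, every finite or infinite path is a walk onto the segment of cells that it visits. By Proposition 7, its types depend only on its set of letters. So depth zero suffices in Theorem 2.

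Both $\langle B\rangle$ and $\langle E\rangle$ distribute over disjunction. It remains to treat $\alpha=\neg\mathsf{visit}(\chi)\wedge\bigwedge_i\mathsf{visit}(\psi_i)$, for which
$$\langle B\rangle\alpha\iff\bigwedge_i\neg\chi\,\mathbf U\,(\psi_i\wedge\neg\chi),$$
$$\langle E\rangle\alpha\iff\neg\Box\Diamond\chi\wedge\bigwedge_i\neg\Box(\psi_i\to\Diamond\chi).$$

If $M_d$ is not a path, it has a cycle of length at least three or a vertex with three other neighbours. In either case, some closed path visits three cells $c_0,c_1,c_2$ once each, in this order. Rotate the indices so that a shortest path from an initial cell to these three ends at $c_0$. Let $w_\ell$ follow that path, make $\ell$ laps, and then stay at $c_0$. With $r$ taken modulo 3, define
$$\alpha_{1,r}=\mathsf{visit}(c_r),\qquad\alpha_{n+1,r}=\langle D\rangle(\alpha_{n,r}\wedge\alpha_{n,r+1}\wedge\neg\alpha_{n,r+2}).$$

Given a factor of $w_\ell$, erase all other cells and merge consecutive repetitions. The result is a factor of $(c_0c_1c_2)^\omega$. We claim that $\alpha_{n,r}$ holds exactly when this reduced word has a factor of length $n$ starting with $c_r$. For the induction step, a reduced word has such factors for $r$ and $r+1$ but not for $r+2$ exactly when it has length $n+1$ and starts with $c_r$.

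Hence $w_\ell\models\langle B\rangle\alpha_{n,0}$ if and only if $n\le3\ell+1$. This gives infinitely many inequivalent invariant formulas, whereas each fixed depth has only finitely many. ∎

### B. Formula Size

The next example uses the standard device of making an automaton remember a set of valuations [18].

**Proposition 9.** *For each $p\ge2$ there are a cell graph and an invariant RTL formula of size $O(p)$ such that every equivalent tunnel formula has size $\Omega(2^p/p)$.*

*Proof.* Let the predicates $\mu_0,\dots,\mu_p$ be the signs of $p+1$ coordinates. Then $M_d$ is the hypercube, and we start where all predicates are false. Take
$$\neg\mu_0\ \mathbf U\ \Big(\neg\mu_0\wedge\bigwedge_{i=1}^p(\mu_i\leftrightarrow\Diamond\Box\mu_i)\Big).$$
Distinguishing cases on the truth values of the formulas $\Diamond\Box\mu_i$ expresses this as a Boolean combination of formulas from Example 2. So it is invariant.

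Let $X$ be any set of cells with $\mu_0$ false and $\mu_1$ true. Some finite path visits exactly $X$ and all cells with $\mu_0,\mu_1$ false, returns to the initial cell, and then makes $\mu_0$ true. Two different sets $X$ are distinguished by a continuation that settles at the values of $\mu_1,\dots,\mu_p$ of a cell in their symmetric difference.

A deterministic automaton that is correct on plans therefore needs $2^{2^{p-1}}$ states. By Theorem 4(b), an equivalent tunnel formula of size $m$ satisfies $m\log_2(2m+4)\ge2^{p-1}$. ∎

## IX. Conclusion

We have identified the LTL specifications for which a plan is equivalent to all its back-and-forth traversals. They are the formulas of tunnel logic, which plays the same role for backtracking that next-free LTL plays for stuttering. For these specifications, a discrete planner may hand over a tunnel and leave both timing and reversals to the continuous layer, provided that it keeps making progress.

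Two questions remain open. One is the optimal size of the translation from LTL. The other is a syntax for formulas whose truth is preserved by backtracking in one direction only, such as $\Diamond(a\wedge\Diamond b)$.

## References

[1] R. Rodrigues da Silva, V. Kurtz, and H. Lin, "Automatic trajectory synthesis for real-time temporal logic," arXiv:2009.06436, 2020.

[2] D. Peled and T. Wilke, "Stutter-invariant temporal properties are expressible without the next-time operator," *Information Processing Letters*, vol. 63, 1997.

[3] A. Kučera and J. Strejček, "The stuttering principle revisited," *Acta Informatica*, vol. 41, 2005.

[4] P. Gastin, A. Manuel, and R. Govind, "Logics for reversible regular languages and semigroups with involution," arXiv:1907.01214, 2019.

[5] D. Peled, T. Wilke, and P. Wolper, "An algorithmic approach for checking closure properties of temporal logic specifications and ω-regular languages," *Theoretical Computer Science*, vol. 195, 1998.

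[6] J. A. Aslam and R. L. Rivest, "Inferring graphs from walks," in *Proc. COLT*, 1990.

[7] I. Pratt-Hartmann, "Walking on words," arXiv:2208.08913.

[8] T. E. Nordahl and H. E. Scheiblich, "Regular * semigroups," *Semigroup Forum*, vol. 16, 1978.

[9] J. Y. Halpern and Y. Shoham, "A propositional modal logic of time intervals," *Journal of the ACM*, vol. 38, 1991.

[10] A. Montanari, I. Pratt-Hartmann, and P. Sala, "Decidability of the logics of the reflexive sub-interval and super-interval relations over finite linear orders," in *Proc. TIME*, 2010.

[11] L. Bozzelli, A. Molinari, A. Montanari, A. Peron, and P. Sala, "Satisfiability and model checking for the logic of sub-intervals under the homogeneity assumption," arXiv:2006.04652.

[12] M. P. Schützenberger, "On finite monoids having only trivial subgroups," *Information and Control*, vol. 8, 1965.

[13] S. J. van Gool and B. Steinberg, "Pro-aperiodic monoids via saturated models," *Israel Journal of Mathematics*, vol. 234, 2019.

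[14] D. Perrin and J.-É. Pin, *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier, 2004.

[15] V. Diekert and P. Gastin, "First-order definable languages," in *Logic and Automata: History and Perspectives*. Amsterdam University Press, 2008.

[16] A. Arnold, "A syntactic congruence for rational ω-languages," *Theoretical Computer Science*, vol. 39, 1985.

[17] M. Y. Vardi and P. Wolper, "Reasoning about infinite computations," *Information and Computation*, vol. 115, 1994.

[18] O. Kupferman and M. Y. Vardi, "From linear time to branching time," *ACM Transactions on Computational Logic*, vol. 6, 2005.
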